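# Extremum Seeking Under Asynchronous Denial-of-Service Attacks Without Acknowledgments: Sharp Rates for Strongly Convex Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denial-of-service (DoS) attacker can block the actuator and sensor channels of an extremum seeking loop at different times, leaving the controller unaware of which command produced a measurement. This paper studies such loops for smooth strongly convex maps in any dimension, with held signals and no acknowledgments. For noise-free static maps, a controller tuned without attack information converges globally to the optimizer whenever neither channel is blocked forever. Its error decays exponentially in the number of round trips that the attack permits. For digital controllers and almost every initial condition, the best exponent per round trip equals the best attack-free exponent per sample. Under cumulative attack fractions $\nu_u,\nu_y<1$, the best worst-case decay is exponential, stretched exponential, or polynomial, according as $\nu_u+\nu_y$ is below, equal to, or above one. Under i.i.d. attacks, convergence is almost surely exponential. A second controller, which needs prior bounds on the plant and the initial error, handles fading-memory dynamics and bounded noise. A counterexample shows that a recently stated resilience theorem for sinusoidal dithers fails as written.

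*Index Terms:* Denial-of-service attacks, extremum seeking control, networked control systems, resilient control.

## I. Introduction

Networked feedback loops can be disrupted by an attacker who merely prevents packets from arriving. For stabilization, such denial-of-service (DoS) attacks are commonly described by bounds on their duration [2], and the availability of acknowledgments is known to affect what a controller can achieve [3].

Extremum seeking control (ESC) optimizes an unknown map by comparing its output with an injected dither [4]. It therefore depends on matching each measurement to the input that caused it. ESC has been studied under intermittent measurements [5], [6] and under deception attacks [7]. Jbara, Fridman, and Yang [8] obtained unbiased exponential convergence under unknown time-varying delays, which can also model held packets. Their result is semiglobal, concerns quadratic maps, and needs a known delay bound.

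The closest work is that of Teixeira, Coutinho, Oliveira, and Krstic [1]. They consider a scalar quadratic map whose two channels fail simultaneously, for at most a fraction $\nu<1$ of each time window, up to an offset. Their Theorem 1 states convergence to a neighborhood of the optimizer, with the attack-free exponent multiplied by $1-\nu$. They leave multivariable maps, dynamic plants, and asynchronous losses open.

Asynchronous losses raise a new difficulty. The two channels may never be open together, and a newly received measurement may belong to an old command. We overcome this by using changes in the measured cost as acknowledgments. For smooth strongly convex maps in any dimension, the contributions are the following.

- For noise-free static maps, we prove global convergence without residual error under every attack that reopens each channel infinitely often (Theorem 1). Outages may be unbounded, and the attacker may know the map and the controller.
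- In the same setting, we determine the exact effect of an attack on the best worst-case rate, for digital controllers and almost every initial condition (Theorem 2). Under cumulative duration bounds there are three regimes, and an exponential guarantee exists if and only if $\nu_u+\nu_y<1$ (Corollary 1). Theorem 3 treats i.i.d. attacks on the infinite horizon.
- Given prior bounds on the plant and the initial error, we treat fading-memory dynamics and noise of unknown size $\delta$, with residual error $\mathcal O(\sqrt\delta)$ (Theorem 4).
- We show that [1, Theorem 1], as stated, fails for every attack fraction in $(0,1)$ (Proposition 1). This is why we redesign the controller.

Several ingredients are borrowed. Vanishing dithers come from unbiased ESC [9], and the idea of adapting the excitation to the availability of measurements appears in [5]. Waiting for a plant to settle before an optimization step is standard in sampled-data ESC [10]. The fate of a control packet is inferred from the output of a linear plant in [11], and commands are repeated against random unacknowledged erasures in [12]. Section V imitates the alternating-bit protocol [13], and our lower bound is a resisting-oracle argument [14].

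Section II formulates the problem. Sections III and IV treat deterministic and probabilistic attacks, and Section V treats dynamic plants. Section VI gives the counterexample, Section VII gives numerical values, and Section VIII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or the cardinality of a set. The vectors $e_1,\dots,e_n$ are the standard basis of $\mathbb R^n$, and $e_0=0$. The floor $\lfloor\cdot\rfloor$ acts componentwise. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

We consider minimization. For maximization, replace $f$ by $-f$.

**Assumption 1.** The map $f:\mathbb R^n\to\mathbb R$ belongs to the class $\mathcal F$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu\le L$.

Let $\theta^*$ be the minimizer and $f^*=f(\theta^*)$. We use two standard properties of $\mathcal F$ [15]. For all $\theta,v\in\mathbb R^n$ and $K>0$,

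$$\tfrac\mu2|v|^2\le f(\theta+v)-f(\theta)-\nabla f(\theta)^\top v\le\tfrac L2|v|^2,\tag{1}$$

$$|\theta-K\nabla f(\theta)-\theta^*|\le\beta_K|\theta-\theta^*|,\qquad \beta_K=\max\{|1-K\mu|,|1-KL|\}.\tag{2}$$

An *attack* is a pair $\sigma=(\sigma_u,\sigma_y)$ of binary sequences. The value $0$ means that the actuator or the sensor channel, respectively, is blocked. As in [1], each receiver holds its last value:

$$\begin{aligned}\theta_a[k]&=\sigma_u[k]\theta[k]+(1-\sigma_u[k])\theta_a[k-1],\\ y_a[k]&=\sigma_y[k]y[k]+(1-\sigma_y[k])y_a[k-1].\end{aligned}\tag{3}$$

Except in Section V, $y[k]=f(\theta_a[k])$, and the loop starts from $\theta_a[-1]=\theta_0$ and $y_a[-1]=f(\theta_0)$. A *controller* selects $\theta[k]$ as a Borel function of $\theta_0,y_a[-1],\dots,y_a[k-1]$. The network of [1] is the case $\sigma_u=\sigma_y$.

A *round trip* is a successful command followed, at the same or a later sample, by a successful measurement. Set $t_0=0$ and

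$$s_j=\min\{k\ge t_{j-1}:\sigma_u[k]=1\},\qquad t_j=1+\min\{k\ge s_j:\sigma_y[k]=1\},$$

with $\min\emptyset=\infty$. Round trip $j$ occupies the samples $t_{j-1},\dots,t_j-1$. The number completed before sample $k$ is

$$N(k)=\max\{j:t_j\le k\}.$$

This number depends only on the attack. It tends to infinity exactly when each channel is open infinitely often. For finite $t_j$, let $m_j$ be the last sample of round trip $j$ at which $\sigma_u=1$.

**Lemma 1.** For every controller, $y_a$ can change only at the samples $t_j-1$, $j\ge1$. At these samples,

$$\theta_a[t_j-1]=\theta[m_j],\qquad y_a[t_j-1]=f(\theta[m_j]).\tag{4}$$

*Proof.* Suppose that $y_a=f(\theta_a)$ at sample $t_{j-1}-1$, as holds for $j=1$. For $t_{j-1}\le k<s_j$ the input is held, so any measurement that arrives repeats the held value. For $s_j\le k<t_j-1$ the sensor channel is blocked. At $t_j-1$ it is open, which gives (4) and continues the induction. ∎

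## III. Resilience Against Deterministic DoS Attacks

### A. Deterministic Attack Model

Theorems 1 and 2 are stated in terms of $N(k)$ and need no duration bound. The following assumption converts them into rates in $k$. Let $\Xi_u(k_1,k_2)$ and $\Xi_y(k_1,k_2)$ be the sets of blocked samples of the two channels in $\{k_1,\dots,k_2-1\}$.

**Assumption 2.** There are $\eta\ge0$ and $\nu_u,\nu_y\in[0,1)$ such that, for all $k\ge0$,

$$|\Xi_u(0,k)|\le\eta+\nu_uk,\qquad|\Xi_y(0,k)|\le\eta+\nu_yk.\tag{5}$$

Unlike [1, Assumption 1], this restricts only windows that start at zero. The attacker may therefore save its budget for arbitrarily long outages. Put

$$\alpha_u=\frac{\nu_u}{1-\nu_u},\qquad\alpha_y=\frac{\nu_y}{1-\nu_y},\qquad\gamma=\alpha_u\alpha_y.$$

**Lemma 2.** Among the attacks satisfying (5), a single attack $\bar\sigma$ minimizes $N(k)$ for every $k$. As $k\to\infty$, its count is

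$$\bar N(k)=\mathcal O(1)+\begin{cases}(1-\nu_u-\nu_y)k,&\nu_u+\nu_y<1,\\ \sqrt{2\nu_u\nu_yk},&\nu_u+\nu_y=1,\\ \ln k/\ln\gamma,&\nu_u+\nu_y>1.\end{cases}\tag{6}$$

*Proof.* Under (5), every $t_j$ is finite. Define the accumulated waiting times

$$U_j=\sum_{i=1}^j(s_i-t_{i-1}),\qquad V_j=\sum_{i=1}^j(t_i-1-s_i).$$

Then $s_j=U_j+V_{j-1}+j-1$ and $t_j=U_j+V_j+j$. Moreover, $U_j\le|\Xi_u(0,s_j)|$ and $V_j\le|\Xi_y(0,t_j-1)|$. Hence (5) gives

$$U_j\le\left\lfloor\frac{\eta+\nu_u(V_{j-1}+j-1)}{1-\nu_u}\right\rfloor,\qquad V_j\le\left\lfloor\frac{\eta+\nu_y(U_j+j-1)}{1-\nu_y}\right\rfloor.\tag{7}$$

Define $\bar U_j,\bar V_j$ by equality in (7), starting from zero. By induction, these sequences are nondecreasing and dominate $U_j,V_j$. Thus $t_j\le\bar t_j:=\bar U_j+\bar V_j+j$.

For $j=1,2,\dots$, let $\bar\sigma$ block only the actuator channel for $\bar U_j-\bar U_{j-1}$ samples, then only the sensor channel for $\bar V_j-\bar V_{j-1}$ samples, and then neither for one sample. Its round-trip times are $\bar t_j$. It suffices to check (5) at the end of each blocking interval, where it follows from (7). Therefore $\bar\sigma$ is admissible and minimizes every $N(k)$.

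For the asymptotics, equality in (7) yields

$$\bar U_j=\alpha_u(\bar V_{j-1}+j)+\mathcal O(1),\qquad\bar V_j=\gamma\bar V_{j-1}+(\gamma+\alpha_y)j+\mathcal O(1).$$

The number $1-\gamma$ has the sign of $D=1-\nu_u-\nu_y$.

- If $D>0$, then $\bar V_j=\nu_yj/D+\mathcal O(1)$ and $\bar U_j=\nu_uj/D+\mathcal O(1)$. Hence $\bar t_j=j/D+\mathcal O(1)$.
- If $D=0$, then $\gamma+\alpha_y=1/\nu_u$. Thus $\bar V_j=j^2/(2\nu_u)+\mathcal O(j)$ and $\bar U_j=j^2/(2\nu_y)+\mathcal O(j)$. Hence $\bar t_j=j^2/(2\nu_u\nu_y)+\mathcal O(j)$.
- If $D<0$, the nonnegative sequence $\gamma^{-j}\bar V_j$ has summable and eventually positive increments, so it has a finite positive limit. Hence $\ln\bar t_j=j\ln\gamma+\mathcal O(1)$.

Inverting these relations gives (6). ∎

**Remark 1.** Two special cases give linear growth for all fractions below one. If $\sigma_u=\sigma_y$ and $\nu_u=\nu_y=\nu$, then $N(k)\ge(1-\nu)k-\eta$. If instead the bounds (5) hold on every window, each round trip lasts at most $1+\eta/(1-\nu_u)+\eta/(1-\nu_y)$ samples.

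### B. Closed-Loop System

Choose a gain $K$ and rational numbers $a>0$ and $q\in(0,1)$. Set

$$\hat\theta_0=\theta_0,\qquad a_i=aq^i,\qquad\varepsilon_i=\frac{(1-q)q^{i+1}}{2n}\,a_i.$$

The controller works in stages $i=0,1,\dots$. Each stage consists of $n+1$ consecutive *readings*, indexed by $l=0,\dots,n$. During reading $l$, the controller transmits

$$\theta[k]=\hat\theta_i+a_ie_l+\frac{\varepsilon_i}{k+1}e_1.\tag{8}$$

The reading ends at the first sample with $y_a[k]\ne y_a[k-1]$, and it stores $Y_l=y_a[k]$. After reading $n$, the controller computes

$$\hat G_i=\frac1{a_i}\sum_{l=1}^n(Y_l-Y_0)e_l,\tag{9}$$

$$\hat\theta_{i+1}=\hat\theta_i-a_i\lfloor K\hat G_i/a_i\rfloor.\tag{10}$$

The last term of (8) prevents a deadlock when two successive probes have equal cost. The rounding in (10) keeps every command in $\theta_0+\mathbb Q^n$. A controller with this property is called *digital*.

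**Assumption 3.** The gain satisfies $0<K<2/L$, that is, $\beta_K<1$.

This is the counterpart of [1, Assumption 2]. Call $\theta_0$ *generic* for $f$ if $f$ is injective on $\theta_0+\mathbb Q^n$. This property does not involve the attack.

**Lemma 3.** For each $f\in\mathcal F$, almost every $\theta_0$ is generic. Every reading ends within three round trips, and within one if $\theta_0$ is generic. When it ends, the applied input is one of its own commands, and $Y_l$ is the cost of that command.

*Proof.* Fix distinct $v,v'\in\mathbb Q^n$. By strict convexity, $\theta\mapsto f(\theta+v')-f(\theta+v)$ is strictly increasing along every line with direction $v'-v$. Its zero set is therefore null, by Fubini's theorem. A countable union over $v,v'$ proves the first claim.

By Lemma 1, each reading starts at some $t_j$ and can end only at the last sample of a round trip. Thus (4) proves the last claim. If a reading survived three round trips, $f$ would take the same value at three of its commands. These are distinct and collinear by (8), which contradicts strict convexity.

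Now let $\theta_0$ be generic. The commands of the first reading differ from $\theta_0$. For any later reading, let $i$ be the stage of the preceding one. Commands of the two readings differ by $a_iz+de_1$, with $z\in\mathbb Z^n$ and $0<|d|<a_i$, so they are distinct. By injectivity their costs differ, and one round trip ends the reading. ∎

### C. Stability Analysis

**Theorem 1.** Consider the loop (3), (8)–(10) under Assumptions 1 and 3. Fix $\beta\in(q,1)$ with $\beta\ge\beta_K$, and put

$$R_0=|\theta_0-\theta^*|+\frac{5\sqrt n\,a}{\beta-q}.$$

For every $\theta_0\in\mathbb R^n$, every attack, and every $k\ge0$,

$$\max\{|\theta[k]-\theta^*|,|\theta_a[k]-\theta^*|\}\le4R_0\,\beta^{\frac{N(k)}{b(n+1)}-2},\tag{11}$$

$$0\le y[k]-f^*\le8LR_0^2\,\beta^{\frac{2N(k)}{b(n+1)}-4},\tag{12}$$

with $b=3$. For generic $\theta_0$, both bounds hold with $b=1$.

*Proof.* We first establish contraction over the stages and then count the completed stages.

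*Contraction over the stages.* Let $x_i=|\hat\theta_i-\theta^*|$. By Lemma 3, $Y_l=f(\hat\theta_i+a_ie_l+d_le_1)$ with $0<d_l\le\varepsilon_i\le a_i$. The remainders in (1) for these points lie in $[0,2La_i^2]$. Hence

$$|\hat G_i-\nabla f(\hat\theta_i)|\le\sqrt n\left(\frac{\varepsilon_i}{a_i}Lx_i+2La_i\right).$$

The rounding error in (10) is at most $\sqrt n\,a_i$. Using (2) and $KL<2$, we obtain

$$x_{i+1}\le\big(\beta+(1-q)q^{i+1}\big)x_i+5\sqrt n\,aq^i.$$

Divide by $\beta^{i+1}$ and iterate. Since

$$\prod_{i\ge0}\Big(1+\frac{(1-q)q^{i+1}}{\beta}\Big)\le e^{q/\beta}<3,\qquad\sum_{i\ge0}\frac{q^i}{\beta^{i+1}}=\frac1{\beta-q},$$

it follows that $x_i\le3R_0\beta^i$. Every command of stage $i$ is therefore within $x_i+2a_i\le4R_0\beta^i$ of $\theta^*$. The same bound covers $\theta_0$ if it is assigned to stage $-1$.

*Progress under attack.* By Lemma 3, at least $\lfloor N(k)/b\rfloor$ readings end before sample $k$. The current stage is thus at least $\lfloor N(k)/(b(n+1))\rfloor$. The applied input belongs to the current stage or the preceding one. This proves (11), and (12) follows from (1). ∎

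**Remark 2.** Consider the scalar map of [1], with Hessian $H$. Let $h$ and $K_0$ be the sampling period and gain used there. Take $K=2hK_0$, with $0<2hHK_0<1-q$. Since $\sqrt{1-2hHK_0}\le1-hHK_0$, Remark 1 and (11) give

$$|\theta[k]-\theta^*|=\mathcal O\big((1-hHK_0)^{(1-\nu)k}\big)$$

for almost every $\theta_0\in\mathbb R$. This is the rate stated in [1], now global and without the residual term $\mathcal O(a+h)$.

### D. Optimal Convergence Rates

Fix $n$, $\mu<L$, and $r>0$. The worst-case error of a controller $\mathcal C$ under an attack $\sigma$ is

$$E_{\mathcal C,\sigma}(k)=\sup_{f\in\mathcal F}\ \operatorname*{ess\,sup}_{|\theta_0-\theta^*|\le r}|\theta[k]-\theta^*|.$$

We say that $\mathcal C$ *attains the exponent* $\lambda$ under $\sigma$ if $\sup_ke^{\lambda N(k)}E_{\mathcal C,\sigma}(k)<\infty$. Let $\lambda^*$ be the supremum of the exponents attained by digital controllers without attack, where $N(k)=k$.

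In parts (i) and (ii) below, $\mathcal C$ may be chosen after $\sigma$. These parts therefore cover controllers that receive acknowledgments or know the whole attack in advance.

**Theorem 2.** Let $\mu<L$. Then $0<\lambda^*<\infty$, and the following statements hold.

(i) There is $c\in(0,1)$, depending only on $L/\mu$, such that $E_{\mathcal C,\sigma}(k)\ge\frac r2c^{N(k)+2}$ for every controller, digital or not, every attack, and every $k$.

(ii) If $N(k)\to\infty$, no digital controller attains an exponent greater than $\lambda^*$ under $\sigma$.

(iii) For each $\lambda\in(0,\lambda^*)$, there are a digital controller $\mathcal C$ and a constant $C$ such that $E_{\mathcal C,\sigma}(k)\le Ce^{-\lambda N(k)}$ for all attacks and all $k$.

*Proof.* We construct maps that are hard to distinguish, and then give simulations in both directions between attacked and attack-free loops.

*Part (i).* Fix a smooth $\psi$ supported in $(-1,1)$, with $\psi(x)=x$ on $[-\frac12,\frac12]$. Put

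$$c=\min\left\{\frac14,\frac{L-\mu}{(L+\mu)\max|\psi''|}\right\},\qquad\ell_j=\frac r2c^j.$$

For the empty word, let $\phi_\emptyset(x)=x^2/2$ and $z_\emptyset=0$. For a word $w\in\{+,-\}^j$, define $J_w=(z_w-\ell_j,z_w+\ell_j)$ and

$$z_{w\pm}=z_w\pm c\ell_j,\qquad\phi_{w\pm}(x)=\phi_w(x)\mp c\ell_j^2\,\psi\Big(\frac{x-z_w}{\ell_j}\Big).$$

The intervals $J_{w+}$ and $J_{w-}$ are disjoint. They lie in the middle half of $J_w$, where the added term equals $\mp c\ell_j(x-z_w)$. By induction, $\phi_w(x)-(x-z_w)^2/2$ is constant on $J_w$.

Each modification is thus made where the second derivative equals one. Hence $|\phi_w''-1|\le(L-\mu)/(L+\mu)$ everywhere, and

$$f_w(\theta)=\frac{L+\mu}2\Big(\phi_w(e_1^\top\theta)+\frac12\sum_{l=2}^n(e_l^\top\theta)^2\Big)$$

belongs to $\mathcal F$, with minimizer $z_we_1$. Extending $w$ changes $f_w$ only where $e_1^\top\theta\in J_w$.

Fix $|\theta_0|\le r/2$ and write $N=N(k)$. Consider the points

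$$P_0=\theta_0,\qquad P_j=\theta[m_j]\ \ (1\le j\le N),\qquad P_{N+1}=\theta[k].$$

By Lemma 1, each is determined by $\theta_0$ and the costs of its predecessors. Suppose that $w$ has length $j$ and that, under $f_w$, the first coordinates of $P_0,\dots,P_{j-1}$ lie outside $J_w$. Then all extensions of $w$ produce the same $P_0,\dots,P_j$. Append a sign whose interval does not contain $e_1^\top P_j$.

After $N+2$ steps, we obtain a map $f_w$ for which $|\theta[k]-\theta^*|\ge\ell_{N+2}$ and $|\theta_0-\theta^*|\le r$. There are finitely many words of this length, so one of them serves a set of $\theta_0$ of positive measure. This proves (i).

Part (i) and Theorem 1, with $K=2/(L+\mu)$ and $q<\beta=\beta_K$, give

$$\frac1{n+1}\ln\frac{L+\mu}{L-\mu}\le\lambda^*\le\ln\frac1c.\tag{13}$$

*Part (ii).* Suppose that a digital $\mathcal C$ attains $\lambda$ under $\sigma$. Define an attack-free controller that simulates $\mathcal C$ under $\sigma$ and transmits $\theta[m_{j+1}]$ at its own sample $j$. By Lemma 1, this requires only $\theta_0$ and the costs $f(\theta_0),f(\theta[m_1]),\dots,f(\theta[m_j])$, which it has already received. Since $N(m_{j+1})=j$, this digital controller attains $\lambda$. Hence $\lambda\le\lambda^*$.

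*Part (iii).* Take a digital controller $\mathcal C_0$ that attains $\lambda$ without attack. Let $p_0,p_1,\dots$ be its attack-free commands, and put $p_{-1}=\theta_0$.

The new controller keeps a counter $i$, initially zero, and transmits $p_i$. After sample $k$, if $y_a[k]\ne y_a[k-1]$ or $p_i=p_{i-1}$, it passes $y_a[k]$ to $\mathcal C_0$ and increments $i$.

Suppose that $\theta_a=p_{i-1}$ and $y_a=f(p_{i-1})$ when the counter reaches $i$, as holds for $i=0$. Until the next increment, the applied input is $p_{i-1}$ or $p_i$. Either condition for incrementing then implies $\theta_a=p_i$ and $y_a=f(p_i)$. By induction, $\mathcal C_0$ receives exactly its attack-free data.

Let $\theta_0$ be generic, and consider a round trip with no increment before its last sample. The command $p_i$ is constant throughout it. Either $p_i=p_{i-1}$, or $f(p_i)\ne f(p_{i-1})$ and $y_a$ changes by (4). Thus every round trip contains an increment, and $\theta[k]=p_i$ for some $i\ge N(k)$.

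For each $f$, the bounds $|p_i-\theta^*|\le Ce^{-\lambda i}$ hold for all $i$ and almost every $\theta_0$ with $|\theta_0-\theta^*|\le r$. Together with Lemma 3, this proves (iii). ∎

**Corollary 1.** Let $\mu<L$, fix the parameters in Assumption 2, and define

$$B_\lambda(k)=\begin{cases}\exp\big(-\lambda(1-\nu_u-\nu_y)k\big),&\nu_u+\nu_y<1,\\ \exp\big(-\lambda\sqrt{2\nu_u\nu_yk}\big),&\nu_u+\nu_y=1,\\ (k+1)^{-\lambda/\ln\gamma},&\nu_u+\nu_y>1.\end{cases}$$

If $0<\lambda<\lambda^*$, a digital controller independent of $\eta,\nu_u,\nu_y$ guarantees $E_{\mathcal C,\sigma}(k)\le CB_\lambda(k)$, for some $C$, all $k$, and all admissible attacks. If $\lambda>\lambda^*$, no digital controller does. Among all controllers, a guarantee that is exponential in $k$ exists if and only if $\nu_u+\nu_y<1$.

*Proof.* By (6), $B_\lambda(k)$ and $e^{-\lambda\bar N(k)}$ agree up to constant factors. Apply Theorem 2(iii) with $N\ge\bar N$, and apply parts (i) and (ii) to $\bar\sigma$. ∎

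## IV. Resilience Against Probabilistic DoS Attacks

### A. Probabilistic Attack Model

**Assumption 4.** The pairs $(\sigma_u[k],\sigma_y[k])$ are i.i.d. The two channels are blocked with probabilities $p_u,p_y<1$, and they are blocked together with probability $p_{uy}$.

Define

$$\zeta=\frac{(1-p_u)(1-p_y)}{1-p_{uy}}.$$

In the Bernoulli model of [1], all three probabilities equal $p$, so $\zeta=1-p$.

### B. Stability Analysis

**Theorem 3.** Under Assumptions 1, 3, and 4, the loop (3), (8)–(10) satisfies

$$\limsup_{k\to\infty}\frac1k\ln|\theta[k]-\theta^*|\le\frac{\zeta\ln\beta}{b(n+1)}<0\quad\text{almost surely},$$

with $\beta$ and $b$ as in Theorem 1. If $\mu<L$, then almost surely $\zeta\lambda^*$ is the supremum of the numbers $\lambda$ for which some digital controller has $\sup_ke^{\lambda k}E_{\mathcal C,\sigma}(k)<\infty$. It is approached by controllers that use no attack information.

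*Proof.* The $t_j$ are stopping times of an i.i.d. sequence, so the durations $t_j-t_{j-1}$ are i.i.d. The first successful command takes $1/(1-p_u)$ samples on average. At that sample, the sensor channel is blocked with probability $(p_y-p_{uy})/(1-p_u)$, in which case a further wait of mean $1/(1-p_y)$ follows. Hence

$$\mathbb E\{t_1\}=\frac1{1-p_u}+\frac{p_y-p_{uy}}{(1-p_u)(1-p_y)}=\frac1\zeta.$$

The strong law of large numbers gives $N(k)/k\to\zeta$ almost surely. Apply Theorems 1 and 2 to each such realization. ∎

Theorem 2 of [1] concerns finite horizons as the sampling period tends to zero. The present result holds on the infinite horizon with a fixed tuning.

## V. Resilience for Dynamic Plants With Measurement Noise

### A. Plant Model

The equality test of Section III needs exact static measurements. We now replace it by a threshold test.

**Assumption 5.** The plant starts at rest, with $\theta_a[k]=\theta_0$ for $k<0$ and $y_a[-1]=y[-1]$. There are $\delta,\Gamma,g\ge0$ and $\rho\in(0,1)$ such that, for $k\ge-1$,

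$$|y[k]-f(\theta_a[k])|\le\delta+\Gamma\sum_{s\ge1}\rho^s\Delta_s\big(\Delta_s+|\theta_a[k]-\theta^*|+g\big),\tag{14}$$

where $\Delta_s=|\theta_a[k-s]-\theta_a[k]|$. The controller knows $\mu,L,\Gamma,g,\rho$ and a positive bound $r\ge|\theta_0-\theta^*|$. It also knows when a measurement packet arrives.

The controller knows neither $\delta$ nor $\sigma_u$.

For example, consider a plant, initially at equilibrium, of the form

$$x[k+1]=F(x[k],\theta_a[k]),\qquad y[k]=J(x[k])+d[k],\qquad|d[k]|\le\delta.$$

Suppose that $|F(x,\theta)-F(x',\theta')|\le\rho|x-x'|+c_F|\theta-\theta'|$ and that $\nabla J$ is Lipschitz. The equilibrium map $x_e$ is then Lipschitz, and iteration gives

$$|x[k]-x_e(\theta_a[k])|\le c_F\sum_{s\ge1}\rho^{s-1}\Delta_s.$$

If $f=J\circ x_e$ belongs to $\mathcal F$, Taylor's formula and the Cauchy–Schwarz inequality give (14) with $g=|\nabla J(x_e(\theta^*))|$. In particular, $g=0$ for an inner loop that tracks its command, that is, when $x_e(\theta)=\theta$.

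### B. Closed-Loop System

In this section, set $\kappa=L/\mu$, $\hat\theta_0=\theta_0$, and

$$q=\max\Big\{1-\frac1{2\kappa},\rho^{1/4}\Big\},\quad r_i=rq^i,\quad a_i=\frac{r_i}{2\kappa\sqrt n},\quad\varepsilon_i=\frac{La_i^2}4.$$

Let $\tau_i$ be the least nonnegative integer such that

$$12\Gamma\sqrt\kappa\,r_i\,(18\sqrt\kappa\,r_i+g)\,\frac{\rho^{\tau_i/2}}{1-\sqrt\rho}\le\frac{\varepsilon_i}2.\tag{15}$$

For each $l=0,\dots,n$, stage $i$ first reads the *marker* $\hat\theta_i+5\sqrt\kappa\,r_ie_1$ and then the *probe* $\hat\theta_i+a_ie_l$. This makes the cost alternate between high and low values.

Let $Y^-$ be the last stored value, initially $y_a[-1]$. To read a point, the controller transmits it repeatedly and proceeds as follows.

1. It waits for a measurement packet with $|y_a[k']-Y^-|>Lr_i^2$.
2. It stores the first measurement that arrives at a sample $k''\ge k'+\tau_i$.

The values stored for the probes define $\hat G_i$ through (9). The update is

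$$\hat\theta_{i+1}=\hat\theta_i-\operatorname{sat}_{2r_i}(\hat G_i/L),\tag{16}$$

where $\operatorname{sat}_R$ is the projection onto the ball of radius $R$ centered at zero.

### C. Stability Analysis

**Theorem 4.** Under Assumptions 1 and 5, there are $C,\lambda>0$, depending only on $n,\mu,L,\Gamma,g,\rho,r$, such that this controller satisfies

$$\max\{|\theta[k]-\theta^*|,|\theta_a[k]-\theta^*|\}\le Ce^{-\lambda\Psi(k)}+C\sqrt\delta$$

for every attack and every $k\ge0$. Here $\Psi(k)=N(k)$ if $g=0$, and $\Psi(k)=\sqrt{N(k)}$ if $g>0$.

*Proof.* Let $I$ be the first index with $\varepsilon_I<2\delta$, and let $I=\infty$ if $\delta=0$. We prove two claims by induction over the readings:

(a) $|\hat\theta_i-\theta^*|\le r_i$ for every stage $i\le I$ that is reached.

(b) If a reading of a stage $i<I$ ends at $k''$, its point is applied throughout $[k''-\tau_i,k'']$.

*Settled outputs.* Consider a reading of a stage $i<I$, and assume the claims up to its start. The points read so far have all been applied, in order. Those of stage $j$ are within $6\sqrt\kappa\,r_j$ of $\theta^*$, where $\theta_0$ is assigned to stage $0$. Hence, if $\theta_a[k]$ belongs to stage $j$, then

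$$|\theta_a[k-s]-\theta^*|\le6\sqrt\kappa\,r_jq^{-s}\quad\text{for all }s\ge0.$$

If, in addition, $\theta_a$ is constant on $[k-\tau_j,k]$, only the terms with $s>\tau_j$ remain in (14). Since $\rho q^{-2}\le\sqrt\rho$ and $\delta\le\varepsilon_j/2$, condition (15) gives

$$|y[k]-f(\theta_a[k])|\le\varepsilon_j.\tag{17}$$

*Detection.* Let $p$ be the point being read and $p^-$ its predecessor, initially $\theta_0$. One of them is the marker of stage $i$. It is at least $4\sqrt\kappa\,r_i$ from $\theta^*$, so its cost is at least $f^*+8Lr_i^2$. The other is $\theta_0$ or a probe of stage $i$ or $i-1$. Since $q\ge\frac12$, it is within $3r_i$ of $\theta^*$, so its cost is at most $f^*+\frac92Lr_i^2$.

The errors in (17) for stages $i$ and $i-1$ are at most $Lr_i^2/4$. While $p^-$ remains applied, we therefore have $|y-Y^-|\le Lr_i^2/2$, and step 1 cannot finish. Thus $p$ is applied by $k'$, which proves (b).

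After $p$ has been applied for $\tau_i+1$ samples, we have $|y-Y^-|\ge3Lr_i^2$. Any measurement that arrives from then on finishes step 1.

*Contraction.* By (1) and (17), each component of $\hat G_i-\nabla f(\hat\theta_i)$ has magnitude at most $La_i/2+2\varepsilon_i/a_i=La_i$. Hence

$$|\hat G_i-\nabla f(\hat\theta_i)|/L\le r_i/(2\kappa),$$

and the saturation in (16) is inactive. Inequality (2), with $K=1/L$, yields

$$|\hat\theta_{i+1}-\theta^*|\le\Big(1-\frac1\kappa\Big)r_i+\frac{r_i}{2\kappa}\le r_{i+1}.$$

This proves (a) and completes the induction.

*Progress under attack.* Suppose that a reading of a stage $i<I$ starts when $N=j$. Its point is applied by sample $t_{j+2}-1$. Every round trip lasts at least one sample and ends with a measurement. Consequently,

$$k'\le t_{j+2+\tau_i}-1,\qquad k''\le t_{j+2+2\tau_i}-1.$$

A stage has $2(n+1)$ readings. If the current stage at sample $k$ is $i<I$, it follows that

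$$N(k)\le4(n+1)\sum_{j=0}^i(\tau_j+1).$$

By (15), $\tau_j$ is constant if $g=0$ and is $\mathcal O(j+1)$ if $g>0$. Therefore $i+1\ge c_0\Psi(k)$ for some $c_0>0$. Both $\theta[k]$ and $\theta_a[k]$ are within $12\sqrt\kappa\,r_i$ of $\theta^*$, which gives the first term of the bound.

*Stages dominated by noise.* Suppose that stage $I$ is reached. By (a) and the saturation, all later estimates are within $r_I+2r_I/(1-q)$ of $\theta^*$, whatever the measurements are. By (b), all later applied inputs belong to stage $I-1$ or a subsequent stage. Both errors therefore remain $\mathcal O(r_I)$. Finally, $\varepsilon_I<2\delta$ means that $r_I<\kappa\sqrt{32n\delta/L}$, which gives the second term. ∎

Static maps satisfy (14). Hence, for $g=\delta=0$ and $\mu<L$, Theorem 2(i) shows that this decay is optimal up to the value of $\lambda$, and the three regimes of Corollary 1 persist. We do not claim optimality for $g>0$.

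## VI. Dither-Synchronized Attacks on the Sinusoidal Scheme

Let $n=1$ and $f(\theta)=f^*+\frac H2(\theta-\theta^*)^2$, and write $v_k=\sin(\omega hk)$. The scheme of [1] transmits $\theta[k]=\theta^*+\tilde\theta[k]+av_k$ over a network with $\sigma_u=\sigma_y=\sigma$. Its estimation error obeys

$$\tilde\theta[k+1]=\tilde\theta[k]-\frac{2hK}a\,v_k\big(\sigma[k]+\chi(1-\sigma[k])\big)y_a[k].\tag{18}$$

The update law [1, (13)] corresponds to $\chi=0$. The system [1, (18)–(19)], for which Theorem 1 of that paper is stated, corresponds to $\chi=h$. That theorem implies a bound on $|\theta[k]-\theta^*|$ that is uniform in $k$ and in small $h$.

**Proposition 1.** Let $H,f^*,K,\omega>0$, $\nu\in(0,1)$, $\chi\in\{0,h\}$, and

$$0<a\sqrt{H/(2f^*)}\le\ln(1+\nu/4).\tag{19}$$

Let the attacker block sample $k$ exactly when $v_k>0$ and $\lfloor\nu(k+1)\rfloor>\lfloor\nu k\rfloor$. Every window of length $m$ then contains at most $1+\nu m$ blocked samples. Nevertheless, for each $R>0$ and all sufficiently small $h$, every solution of (18) satisfies $\sup_k|\tilde\theta[k]|>R$.

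*Proof.* The duration bound follows by telescoping $b_k=\lfloor\nu(k+1)\rfloor-\lfloor\nu k\rfloor$. Define

$$Q(x)=f^*+\tfrac H2x^2,\qquad\Phi(x)=\int_0^x\frac{dz}{Q(z)}.$$

The function $\Phi$ is bounded. Since $|Q'/Q|\le\sqrt{H/(2f^*)}$, condition (19) gives $|Q(x+av_k)/Q(x)-1|\le\nu/4$ for all $x$.

Choose an integer $P$ with $2K\nu P/(a\omega)>2\sup|\Phi|$. Suppose that solutions confined to $[-R,R]$ exist along a sequence $h\to0$. Since $\sigma[0]=1$, their received outputs are uniformly bounded. Taylor's formula then gives

$$\Phi(\tilde\theta[k+1])-\Phi(\tilde\theta[k])\ge-\frac{2hK}a\Big(\sigma[k]v_k+\frac\nu4|v_k|\Big)-\mathcal O(h^2).$$

Sum over $0\le k<2\pi P/(\omega h)$. We have $\sigma[k]v_k=v_k-b_k\max\{v_k,0\}$, and the partial sums of $b_k-\nu$ are bounded by one. Summation by parts and convergence of Riemann sums give

$$h\sum\sigma[k]v_k\to-\frac{2\nu P}\omega,\qquad h\sum|v_k|\to\frac{4P}\omega.$$

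Thus $\Phi$ increases by at least $2K\nu P/(a\omega)-o(1)$, which contradicts the choice of $P$. ∎

The proof in [1] averages the two communication modes separately. This discards the correlation between $\sigma[k]$ and $v_k$, which is what drives the drift above.

Equation (17) of [1] has $\chi=1$, a case that Proposition 1 does not cover. That variant can be stalled once its tuning is fixed. Suppose that $T=2\pi/(\omega h)\ge2$ is an integer, and open the network only at multiples of $T$. This attack has $\nu=1-1/T$ and $\eta=1$. The signal $y_a$ is constant over each dither period, so $\tilde\theta[jT]=\tilde\theta[0]$ for all $j$.

## VII. Numerical Examples

The following values are computed from the formulas above. Take $\eta=0$ and $\nu_u=\nu_y=\nu$. Equality in (7) gives $\bar t_j=2j^2-2j+1$ for $\nu=1/2$, and $\bar t_j=4^j-3j$ for $\nu=2/3$. The numbers of round trips guaranteed within $10^4$ samples are:

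| $\nu$ | Channels blocked together | Channels blocked separately |
|---|---|---|
| $1/2$ | 5000 | 71 |
| $2/3$ | 3334 | 6 |

The same budget on each channel is thus far more damaging when the two channels are attacked in turn.

The simulations in [1] use $H=2$, $a=0.1$, and $f^*=0$. For $\nu=0.2$, condition (19) holds with $f^*=5$. Adding a constant to that cost therefore brings the example within the scope of Proposition 1.

## VIII. Conclusion

For noise-free smooth strongly convex maps, a DoS attack affects the best worst-case rate only through the number of round trips it permits. For digital controllers and almost every initial condition, acknowledgments and advance knowledge of the attack do not improve the optimal exponent. Under cumulative duration bounds, the line $\nu_u+\nu_y=1$ separates exponential from polynomial decay. Given prior bounds, the measured cost can also replace acknowledgments in the presence of plant dynamics and noise.

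The attack-free constant $\lambda^*$ is only bounded here, by (13). We do not know whether it can be approached without acknowledgments from every initial condition, or what the optimal rate is for dynamic plants with $g>0$. Nonconvex maps and separately attacked input coordinates are further directions.
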